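# Distributed Actor–Critic Learning Over Directed Graphs With Unknown and Arbitrary Weight Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed actor–critic (AC) methods over directed graphs use either column stochastic weights, which require out-degrees, or row stochastic weights together with agent labels and an auxiliary vector with one entry per agent. This article shows that none of these is needed. The weights may be nonnegative, time varying, unknown, and not stochastic in any sense. Two auxiliary scalars, initialized from exponential random variables, give all agents exactly the same expected influence. Anonymous agents can thus average to accuracy $\varepsilon$ in $O(D/\varepsilon^2)$ steps, where $D$ is the dynamic diameter and the constant is absolute. The resulting AC algorithm recovers the centralized limit dynamics under a connectivity condition that is also necessary for policy evaluation. Finally, the averaging rate is shown to be optimal in large networks, up to a logarithm and the message dimension, even among nonlinear algorithms with labels and exact real arithmetic.**

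***Index Terms*—Anonymous network, directed graph, distributed actor–critic algorithm, lower bound, multiagent reinforcement learning (MARL).**

## I. Introduction

In networked MARL, $N$ agents with private rewards try to maximize their average return by local communication. Zhang *et al.* [2] analyzed AC algorithms for this problem under weights that are doubly stochastic in expectation. Such weights are rarely available on a directed graph. With row stochastic weights alone, consensus learns a convex combination of the objectives that is selected by the network [6].

Two corrections are in use. The push-sum protocol [3], [5] allows changing topologies, but every sender must know its out-degree. Perron vector estimation [4] avoids out-degrees, but needs a fixed matrix, labels, and $N$ additional numbers per message. Dai *et al.* [1] gave an AC algorithm of each kind, motivated by the problem of admitting more general graphs and weights. Recently, Liang *et al.* [7] obtained exact averaging with time-varying row stochastic weights. Their method still uses labels, the value of $N$, and an $N$-dimensional vector. Its guaranteed convergence time, like that of push-sum, can be exponential in $N$. Hendrickx and Tsitsiklis [8] proved that deterministic agents cannot average without labels or out-degrees.

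Randomization escapes this impossibility when agents can compare individual messages. Propagating minima of exponential variables then gives accuracy $\varepsilon$ from about $\varepsilon^{-2}$ minima [9]–[11]. A weighted sum does not provide a minimum. One can approximate an extremum by a power sum, as in analog computation [12], but the result depends on the unknown weights. Our starting point is that the *gradient* of this approximation has equal coordinates in expectation, for every exponent and all positive weights.

The contributions are as follows.

1. We give an asymptotically exact averaging algorithm whose communication is a linear iteration with unknown nonnegative weights. It uses no labels or out-degrees and adds two scalars to each message. Its error bound contains no spectral gap, Perron vector, or factor $N$ (Theorem 1).
2. We build an AC algorithm on it and characterize the weight sequences over which the centralized critic can be learned (Theorem 2). It reaches approximate stationarity in $O((N+D)\varepsilon^{-2})$ steps, compared with $O(N\varepsilon^{-2})$ for its centralized version (Theorem 3).
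3. We prove that every algorithm receiving weighted sums must broadcast nearly $\min\{N,\varepsilon^{-2}\}$ real numbers per agent (Theorem 4). Hence the $N$-dimensional vector of [1], [4], [7] cannot be shortened to $O(1)$ numbers while obtaining a geometric rate independent of $N$. The closest earlier bound, due to Kuhn and Oshman [13], concerns counting an unknown number of agents with finitely many bits. Here $N$ is known and messages have infinite precision.

Sections II and III give the preliminaries and the problem. Section IV presents the algorithms, and Section V analyzes them. Section VI contains two examples, and Section VII concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in nats.

## II. Preliminaries

### A. Preliminaries on Graph Theory

Let $C(t)=[c_{ij}(t)]$ be nonnegative $N\times N$ matrices with positive diagonals. The graph $\mathcal G_t$ contains the edge $j\to i$ if $c_{ij}(t)>0$. The *recurrent graph* consists of the edges that occur infinitely often.

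The sequence has *dynamic diameter* at most $D$ if every product $C(t+D-1)\cdots C(t)$ is entrywise positive. It is *uniformly strongly connected* if, for some $B$, the union of the graphs over each block $[kB,(k+1)B)$ is strongly connected. Each block then enlarges any incomplete reachable set, so one can take $D=NB$.

### B. Preliminaries on Two-Party Protocols

In a two-party protocol, each message is a function of earlier messages and the sender's data, including its private randomness. If the parties' data are independent given some variable, they remain independent given that variable and the transcript. This follows by conditioning on one message at a time, and it also holds for real-valued messages.

We use Pinsker's inequality in the form
$$(2p-1)^2\le 2\big(\ln2-H(\mathrm{Bernoulli}(p))\big).$$

## III. Problem Setup

We use the finite multiagent Markov decision process of [1]. Agent $i$ has a policy $\pi^i_{\theta^i}$ and a private reward $r^i_{t+1}\in[0,1]$, whose conditional mean given the past is $R^i(s_t,a_t)$. Let $\mathbb E_\theta$ denote stationary expectation under the product policy. The objective is to maximize
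$$J(\theta)=\frac1N\sum_iJ^i(\theta),\qquad J^i(\theta)=\mathbb E_\theta R^i(s_t,a_t).$$

Write $\phi_t=\phi(s_t,a_t)\in\mathbb R^K$ for the critic features and $\psi^i_t=\nabla_{\theta^i}\log\pi^i_{\theta^i}(s_t,a^i_t)$. Agent $i$ uses only $s_t$, $\phi_t$, its own action and reward, and what it receives.

*Assumption 1:* The sequence $\{C(t)\}$ is as in Section II-A, fixed in advance, and unknown to the agents. If each agent $j$ broadcasts $z^j$ at step $t$, agent $i$ receives only $\sum_jc_{ij}(t)z^j$. The agents have a common clock and private random numbers.

Define
$$A_\theta=\mathbb E_\theta[\phi_t(\phi_t-\phi_{t+1})^\top],\qquad b^i_\theta=\mathbb E_\theta[\phi_t(R^i-J^i(\theta))],\qquad M^i_\theta=\mathbb E_\theta[\psi^i_t\phi_t^\top].$$

*Assumption 2:* The set $\Theta=\prod_i\Theta^i$ is compact and convex. The policies are positive and continuously differentiable, $\|\psi^i_t\|\le G$, $\|\phi_t\|\le1$, and $\nabla J$ is $L$-Lipschitz. The smallest singular value of $A_\theta$ is at least a known $\lambda>0$. The state–action chain, with kernel $P_\theta$ and stationary law $d_\theta$, satisfies $\sum_{t\ge0}\|P_\theta^t(z,\cdot)-d_\theta\|_1\le\tau$ for all $z$ and $\theta$.

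For twice continuously differentiable policies, such constants exist by compactness under [1, Assumptions 1 and 5]. The centralized critic and actor field are
$$w_\theta=\frac1N\sum_iw^i_\theta,\qquad w^i_\theta=A_\theta^{-1}b^i_\theta,\qquad h(\theta)=\big(M^i_\theta w_\theta\big)_{i=1}^N. \tag{1}$$
Here $w_\theta$ is the fixed point in [1, Theorem 1]. The field $h$ is that of [1, (24)], because the baseline in the advantage contributes zero in expectation. Note that $\|w^i_\theta\|\le1/\lambda$.

The next assumption is used only for rates.

*Assumption 3:* The dynamic diameter is at most $D$, and all positive weights lie in $[\eta,1/\eta]$.

## IV. Distributed Algorithms

### A. Distributed Averaging With Unknown Weights

Agent $i$ holds $x^i\in\mathbb R^K$ and seeks $\bar x=N^{-1}\sum_jx^j$. Time is divided into epochs. A common *schedule* gives each epoch a length $\ell$ and an exponent $q>0$.

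**Algorithm 1.** Agent $i$ sets $Z^i=0$ and $U^i=0$, and does the following in each of $m$ epochs.

1. Draw a fresh exponential variable $\xi_i$ of mean one and set
$$(o^i,p^i,u^i)=\big(\xi_i^{-q},\ \xi_i^{-q-1},\ \xi_i^{-q-1}x^i\big).$$
2. For $\ell$ steps, broadcast this triple and replace it by the received sum
$$(o^i,p^i,u^i)\leftarrow\sum_jc_{ij}(t)\,(o^j,p^j,u^j).$$
3. Update
$$Z^i\leftarrow Z^i+\frac{p^i}{(o^i)^{1+1/q}},\qquad U^i\leftarrow U^i+\frac{u^i}{(o^i)^{1+1/q}}.$$

The output is
$$v^i=x^i+\frac{U^i-Z^ix^i}{\max\{Z^i,m/5\}}. \tag{2}$$

*Remark 1:* The output is a convex combination of the inputs, and equals $U^i/Z^i$ whenever $Z^i\ge m/5$. Unlike push-sum, the algorithm relies on no conserved quantity. As $q\to\infty$, an epoch selects the agent with the smallest $\xi_j$, which is the mechanism behind [9]–[11].

### B. Distributed AC Algorithm

Let $\Gamma^i$ be the projection onto $\Theta^i$, and $\Gamma$ the projection onto $\Theta$.

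**Algorithm 2.** In cycle $k=0,1,\ldots$, agent $i$ follows $\pi^i_{\theta^i_k}$ and proceeds as follows.

1. Observe $n_k$ transitions. With $\langle\cdot\rangle$ denoting their empirical average, form
$$\hat A=\langle\phi_t(\phi_t-\phi_{t+1})^\top\rangle,\qquad \hat b^i=\langle\phi_tr^i_{t+1}\rangle-\langle\phi_t\rangle\langle r^i_{t+1}\rangle,\qquad \hat M^i=\langle\psi^i_t\phi_t^\top\rangle.$$
2. Choose $\hat w^i\in\arg\min_{\|w\|\le1/\lambda}\|\hat Aw-\hat b^i\|$.
3. Run $m_k$ epochs of Algorithm 1 with input $\hat w^i$, obtaining $v^i_k$.
4. Set $\theta^i_{k+1}=\Gamma^i(\theta^i_k+\beta_k\hat M^iv^i_k)$.

*Remark 2:* Step 2 is least-squares temporal difference learning [16], and batching is standard in finite-time AC analysis [17]. Local critics can be averaged because $A_\theta$ does not depend on the rewards. The same structure underlies the reward-only rescaling in [1, Remark 1].

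## V. Theoretical Results

### A. Convergence of Algorithm 1

Fix an epoch, let $[\omega_{ij}]$ be the product of its weight matrices, and define
$$g_i=\Big(\sum_j\omega_{ij}\xi_j^{-q}\Big)^{-1/q},\qquad W_{ij}=\omega_{ij}\,\xi_j^{-q-1}g_i^{\,q+1}.$$
The epoch adds $\sum_jW_{ij}$ to $Z^i$ and $\sum_jW_{ij}x^j$ to $U^i$.

*Lemma 1:* For every $q>0$ and every $j$ with $\omega_{ij}>0$,
$$\mathbb E W_{ij}=\mathbb E g_i\in(0,\infty). \tag{3}$$
In particular, this expectation does not depend on $j$.

*Proof:* Differentiation gives $W_{ij}=\partial g_i/\partial\xi_j$. Fix the other variables and regard $g_i$ as a function $g$ of $\xi_j$. It is increasing, and $0<g(y)\le\omega_{ij}^{-1/q}y$. Hence $g(0+)=0$ and its mean is finite. By Tonelli's theorem,
$$\mathbb Eg(\xi_j)=\int_0^\infty g'(y)\,\mathbb P(\xi_j>y)\,dy=\int_0^\infty g'(y)e^{-y}dy=\mathbb Eg'(\xi_j).$$
Averaging over the other variables proves (3). ∎

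The last display is the classical Stein identity for the exponential law.

Call an epoch *regular* if $q\ge2$ and $2^{-q}\le\omega_{ij}\le2^q$ for all $i,j$. Under Assumption 3, a product of $\ell\ge D$ matrices has entries in $[\eta^\ell,(N/\eta)^\ell]$. An epoch is therefore regular whenever
$$\ell\ge D,\qquad q\ge\max\{2,\ \ell\log_2(N/\eta)\}. \tag{4}$$

*Lemma 2:* In a regular epoch, $\sum_jW_{ij}\le2$ and $\mathbb E\sum_jW_{ij}\ge1/5$.

*Proof:* The numbers $\rho_j=\omega_{ij}\xi_j^{-q}g_i^q$ sum to one, and
$$W_{ij}=\rho_j^{1+1/q}\omega_{ij}^{-1/q}\le\rho_j\,\omega_{ij}^{-1/q}. \tag{5}$$
This gives the first claim.

Since $q\ge2$, we have $g_i\ge\frac12(\sum_j\xi_j^{-2})^{-1/2}$. The event that all $\xi_j\ge1/(2N)$ has probability $e^{-1/2}$. Conditionally on it, each $\xi_j^{-2}$ has mean at most
$$\int_0^\infty\Big(y+\frac1{2N}\Big)^{-2}dy=2N.$$
Lemma 1 and Jensen's inequality give
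$$\mathbb E\sum_jW_{ij}=N\,\mathbb Eg_i\ge\frac{e^{-1/2}}{2\sqrt2}>\frac15.\qquad∎$$

*Theorem 1:* Let Assumption 1 hold, and put $\sigma^2=N^{-1}\sum_j\|x^j-\bar x\|^2$.

(a) If all $m$ epochs are regular, then
$$\mathbb E\|v^i-\bar x\|^2\le\frac{25\,(2\sigma+\|x^i-\bar x\|)^2}{m},\qquad \frac1N\sum_i\mathbb E\|v^i-\bar x\|^2\le\frac{225\sigma^2}{m}. \tag{6}$$
Thus, under Assumption 3 and (4) with $\ell=D$, inputs in the unit ball are averaged with mean-square error at most $\varepsilon^2$ in $D\lceil400/\varepsilon^2\rceil$ steps.

(b) Suppose that Assumption 3 holds and the matrices are row stochastic. Fix any $q>0$, and let the epoch lengths tend to infinity. Then $U^i/Z^i\to\bar x$ almost surely (a.s.). This requires no knowledge of $N$, $D$, or $\eta$.

*Proof:* (a) The vector $Y=U^i-Z^i\bar x$ is a sum of $m$ independent terms of the form $\sum_jW_{ij}(x^j-\bar x)$. Each has mean zero by Lemma 1. By the Cauchy–Schwarz inequality and Lemmas 1 and 2, its second moment is at most
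$$2\sum_j\mathbb EW_{ij}\,\|x^j-\bar x\|^2=2\sigma^2\,\mathbb E\sum_jW_{ij}\le4\sigma^2.$$

Let $Z^*=\max\{Z^i,m/5\}$. Since $\mathbb EZ^i\ge m/5$, we have $0\le Z^*-Z^i\le|Z^i-\mathbb EZ^i|$. Also $\operatorname{Var}Z^i\le m$, because its independent summands lie in $[0,2]$. By (2),
$$v^i-\bar x=\frac{Y+(Z^*-Z^i)(x^i-\bar x)}{Z^*}.$$
The triangle inequality in $L^2$ gives the first bound in (6). Applying it again over $i$ gives the second. In the unit ball, $\sigma\le1$ and $\|x^i-\bar x\|\le2$.

(b) Once $\ell\ge D$, all $\omega_{ij}$ lie in $[\eta^D,1]$, since further row stochastic factors only average the entries of each column. By (5), $\sum_jW_{ij}\le\eta^{-D/q}$. By (3), its mean is at least $N\,\mathbb E(\sum_j\xi_j^{-q})^{-1/q}>0$. The strong law for independent bounded variables gives $Y/m\to0$ and $\liminf Z^i/m>0$ a.s. ∎

The result also applies to the optimization problem studied in [7].

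*Corollary 1:* Let $f=N^{-1}\sum_jf_j$ be bounded below. Suppose that each $\nabla f_j$ is $L$-Lipschitz and $N^{-1}\sum_j\|\nabla f_j-\nabla f\|^2\le\zeta^2$ everywhere. Starting from a common $y_0$, let $y^i_{k+1}$ be the output of $m\ge3600$ regular epochs with inputs $y^j_k-\nabla f_j(y^j_k)/L$. Then the means $\bar y_k$ satisfy
$$\frac1k\sum_{l<k}\mathbb E\|\nabla f(\bar y_l)\|^2\le\frac{2L(f(y_0)-\inf f)}k+\frac{3600\zeta^2}m.$$

*Proof:* Let $\bar x_k$ be the mean input, and set $\delta_k^2=N^{-1}\sum_j\|y^j_k-\bar y_k\|^2$. The inputs have $\sigma\le2\delta_k+\zeta/L$.

Define $a_0=0$ and $a_{k+1}=N^{-1}\sum_i\mathbb E\|y^i_{k+1}-\bar x_k\|^2$. This bounds both $\mathbb E\delta_{k+1}^2$ and $\mathbb E\|\bar y_{k+1}-\bar x_k\|^2$. By (6),
$$a_{k+1}\le\frac{a_k}2+\frac{450\zeta^2}{L^2m},\qquad\text{so}\qquad a_k\le\frac{900\zeta^2}{L^2m}.$$
Hence $\bar y_{k+1}=\bar y_k-(\nabla f(\bar y_k)+e_k)/L$ with $\mathbb E\|e_k\|^2\le3600\zeta^2/m$. Smoothness gives
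$$2L\big(f(\bar y_k)-f(\bar y_{k+1})\big)\ge\|\nabla f(\bar y_k)\|^2-\|e_k\|^2,$$
and summing finishes the proof. ∎

### B. Convergence of Algorithm 2

Write the actor update as
$$\theta_{k+1}=\Gamma\big(\theta_k+\beta_k(h(\theta_k)+e_k)\big),\qquad e^i_k=\hat M^iv^i_k-M^i_{\theta_k}w_{\theta_k}. \tag{7}$$
Below, $\kappa$ denotes constants that depend only on $G$, $\lambda$, and $\tau$.

*Lemma 3:* Under Assumptions 1 and 2, if the epochs of cycle $k$ are regular, then
$$\mathbb E\|v^i_k-w_{\theta_k}\|^2\le\kappa\Big(\frac1{n_k}+\frac1{m_k}\Big),\qquad \mathbb E\|e_k\|^2\le\kappa\Big(\frac N{n_k}+\frac1{m_k}\Big).$$

*Proof:* Condition on the history before the cycle, and write $\theta=\theta_k$. The reward noise is a bounded martingale difference sequence. Together with Lemma 6 in Appendix A, this shows that $\hat A$, $\hat b^i$, and $\hat M^i$ each have mean-square error at most $\kappa/n_k$.

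Since $w^i_\theta$ is feasible in Step 2, we have $\|\hat A(\hat w^i-w^i_\theta)\|\le2\|\hat Aw^i_\theta-\hat b^i\|$. Therefore,
$$\lambda\|\hat w^i-w^i_\theta\|\le2\|\hat b^i-b^i_\theta\|+\frac4\lambda\|\hat A-A_\theta\|.$$
The first claim follows from (1) and Theorem 1(a), applied conditionally on the inputs.

Given the state, the scores $\psi^i_t$ are independent with mean zero. The covariance of the stacked score $\psi_t$ is thus block diagonal and bounded by $G^2I$. For each feature coordinate $l$, the Cauchy–Schwarz inequality gives $\|\mathbb E_\theta[\psi_t\phi_{t,l}]\|^2\le G^2\mathbb E_\theta\phi_{t,l}^2$. Hence $\sum_i\|M^i_\theta\|^2\le G^2$.

The second claim now follows from $\|v^i_k\|\le1/\lambda$ and
$$e^i_k=(\hat M^i-M^i_\theta)v^i_k+M^i_\theta(v^i_k-w_\theta).\qquad∎$$

*Theorem 2:* Let Assumptions 1 and 2 hold.

(a) If the recurrent graph is strongly connected, there is a schedule for which Algorithm 2, with $n_k=m_k=(k+1)^2$, satisfies
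$$v^i_k-w_{\theta_k}\to0\ \text{ for all }i,\qquad e_k\to0\qquad\text{a.s.}$$

(b) The single schedule $\ell=k+1$, $q=(k+2)^2$ in cycle $k$ achieves this for all $N$ and all uniformly strongly connected sequences whose positive weights are bounded away from zero and infinity.

(c) If the recurrent graph is not strongly connected, no algorithm evaluating a fixed policy makes every agent's critic converge a.s. to $w_\theta$ for all reward distributions.

*Proof:* (a) From any starting time, the matrix product eventually becomes entrywise positive. End the epoch then, and choose $q$ large enough to make it regular. By Lemma 3, the squared errors have summable expectations, so they tend to zero a.s.

(b) Condition (4) holds in all but finitely many cycles, and the same argument applies.

(c) Choose $i$ and $j$ such that $j$ does not reach $i$ in the recurrent graph. After some time $t_0$, only recurrent edges occur. The observations of $i$ therefore depend on the rewards of $j$ only through those received by time $t_0$.

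Set all other rewards to zero. Given the trajectory, let the rewards of $j$ be independent Bernoulli variables, with means $1/2$ in one model and $1/2+\phi_{t,1}/4$ in another. The two laws of the observations of $i$ are mutually absolutely continuous.

Since $A_\theta$ is nonsingular, $\phi_{t,1}$ has positive stationary variance. Thus $b^j_\theta$, and hence $w_\theta$, differs between the models. An estimate cannot converge a.s. to different constants under equivalent laws. ∎

*Remark 3:* With $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, parts (a) and (b) verify the Kushner–Clark hypotheses [1, Appendix B] for (7). The limiting projected differential equation is that of [1, Theorems 1 and 2]. Since $h$ need not be a gradient, we do not assert convergence to an equilibrium.

For a finite-time statement, define the projected gradient and the approximation error of the features by
$$\mathcal P(\theta)=L\big[\Gamma(\theta+\nabla J(\theta)/L)-\theta\big],\qquad \varepsilon_{\rm app}=\sup_\theta\|h(\theta)-\nabla J(\theta)\|^2.$$

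*Theorem 3:* Under Assumptions 1–3, take $\beta_k=1/L$, $n_k=n$, $m_k=m$, and (4) with $\ell=D$. Then
$$\frac1k\sum_{l<k}\mathbb E\|\mathcal P(\theta_l)\|^2\le\frac{8L}k+20\varepsilon_{\rm app}+\kappa\Big(\frac Nn+\frac1m\Big).$$
For $0<\varepsilon\le1$, the right side can be made at most $20\varepsilon_{\rm app}+\varepsilon$ within $O((N+D)\varepsilon^{-2})$ steps. The constant depends only on $L,G,\lambda,\tau$.

*Proof:* Apply Lemma 7 in Appendix B with error $h(\theta_l)-\nabla J(\theta_l)+e_l$, and use Lemma 3. A cycle lasts $n+1+mD$ steps. Choose $k$ and $m$ of order $1/\varepsilon$, and $n$ of order $N/\varepsilon$. ∎

A central controller that averages the critics exactly removes only the term $1/m$ and the $mD$ communication steps. Since $D\le NB$, the network changes this bound by a factor $O(B)$.

### C. Lower Bound

We first show that exact linear measurements reveal little about the support of a vector whose nonzero entries are uncertain.

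*Lemma 4:* Let $S\subseteq\{1,\ldots,2n\}$ be random, with $|S|\le n$. Given $S$, let the coordinates of $v\in\mathbb R^{2n}$ be independent and uniform on $[1,2)$ inside $S$, and zero outside. Let $y_k=a_k^\top v$ for $k=1,\ldots,M$, where $a_k$ is a measurable function of $y_{<k}$. Then
$$I(S;y_1,\ldots,y_M)\le2M\ln(4n).$$

*Proof:* We encode the answers by Gaussian elimination. At step $k$, subtract multiples of the earlier normalized rows from $a_k$, obtaining a row $\tilde a_k$ that vanishes at all earlier pivots.

- If $\tilde a_k$ vanishes on $S$, set $t_k=0$ and let $z_k$ be an independent uniform variable on $[0,1)$.
- Otherwise, let the pivot $t_k$ be the first maximizer of $|\tilde a_k(t)|$ over $t\in S$. Set $b_k=\tilde a_k/\tilde a_k(t_k)$ and $z_k=b_k^\top v$.

In both cases $|z_k|<2n$. By induction, $(t_{\le k},z_{<k})$ determines $b_k$, and $(t_{\le k},z_{\le k})$ determines $y_k$, by rules that do not involve $S$.

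Let $\Delta=(t_k,\lfloor z_k\rfloor)_{k\le M}$, and let $F\in[0,1)^M$ list the fractional parts of the $z_k$. The variable $\Delta$ lies in a fixed set of size at most $(4n)^{2M}$. We claim that, for every value $\delta$ and Borel set $\mathcal B$,
$$\mathbb P(\Delta=\delta,\ F\in\mathcal B\mid S)\le\operatorname{Leb}(\mathcal B). \tag{8}$$

Fix $S$ and $\delta$. We may assume that the nonzero pivots in $\delta$ are distinct elements of $S$. Modulo one, the coordinates of $v$ in $S$ and the auxiliary uniform variables form a uniform point of a torus.

For each $k$ with $t_k\ne0$, in order, replace coordinate $t_k$ by
$$v_{t_k}+\sum_{l\in S\setminus\{t_1,\ldots,t_k\}}b_k(l)v_l\pmod1.$$
Here $b_k$ is computed from $\delta$, the auxiliary variables, and the coordinates already replaced. Where it is undefined, use no shift.

Each operation translates one coordinate by a function of the others, so it preserves uniform measure by Fubini's theorem. On the event $\Delta=\delta$, the replaced and auxiliary coordinates equal $F$. This proves (8).

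Given $S$, the pair $(\Delta,F)$ therefore has density at most $(4n)^{2M}$ with respect to a fixed uniform probability measure. Hence $I(S;\Delta,F)\le2M\ln(4n)$. The answers are functions of this pair, which proves the lemma. ∎

Next, let two parties hold overlapping copies of $n$ bits. The pairs $(\alpha_j,\beta_j)$ are independent and uniform over the following six outcomes, where $*$ means that the bit is not held.

| $(\alpha_j,\beta_j)$ | $(0,0)$ | $(0,*)$ | $(1,*)$ | $(1,1)$ | $(*,1)$ | $(*,0)$ |
|---|---|---|---|---|---|---|
| Bit $X_j$ | 0 | 0 | 1 | 1 | 1 | 0 |
| Sign $\chi$ | $+1$ | $-1$ | $+1$ | $-1$ | $+1$ | $-1$ |

Cyclically adjacent outcomes share one party's symbol, and $\sum\chi X_j=1$ over the six outcomes.

This is a form of the cycle promise of Chen *et al.* [14]. Using the residual variance of a sum to bound communication is also the approach of Sawettamalya and Yu [15]. We give a direct proof of the statement needed here.

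*Lemma 5:* Let $\Pi$ be the transcript of a private-randomness protocol on inputs $\alpha$ and $\beta$. If $I(\alpha;\Pi\mid\beta)$ and $I(\beta;\Pi\mid\alpha)$ are at most $n/288$, then every estimate $\hat X(\Pi)$ satisfies
$$\mathbb E\Big(\sum_jX_j-\hat X\Big)^2\ge\frac n{72}.$$

*Proof:* We may assume that $\hat X$ is square integrable. Let $\nu_j$ be the conditional law of $(\alpha_j,\beta_j)$ given $\mathcal W_j=(\Pi,\alpha_{<j},\beta_{>j})$. Let $\gamma_j$ be the smallest of its six probabilities. Define
$$V_j=\gamma_j\,\frac{\chi(\alpha_j,\beta_j)}{\nu_j(\alpha_j,\beta_j)},$$
with $V_j=0$ if $\gamma_j=0$. Summing over the six outcomes gives
$$\mathbb E[V_jX_j\mid\mathcal W_j]=\gamma_j,\qquad \mathbb E[V_j^2\mid\mathcal W_j]\le6\gamma_j.$$
Outcomes sharing a symbol have opposite signs, so
$$\mathbb E[V_j\mid\mathcal W_j,\alpha_j]=\mathbb E[V_j\mid\mathcal W_j,\beta_j]=0.$$

By Section II-B, $\alpha_{>j}$ and $\beta_{\le j}$ are independent given $(\mathcal W_j,\alpha_j)$. Likewise, $\alpha_{\ge j}$ and $\beta_{<j}$ are independent given $(\mathcal W_j,\beta_j)$. Consequently,
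$$\mathbb E[V_j\mid\Pi,\alpha,\beta_{>j}]=0,\qquad\mathbb E[V_j\mid\Pi,\alpha_{<j},\beta]=0.$$
The first identity makes $V_j$ orthogonal to $\hat X$, and to $X_l$ and $V_l$ for $l>j$. The second makes it orthogonal to $X_l$ for $l<j$.

With $V=\sum_jV_j$ and $\bar\gamma=\sum_j\mathbb E\gamma_j$, we obtain
$$\mathbb E\Big[\Big(\sum_jX_j-\hat X\Big)V\Big]=\bar\gamma,\qquad\mathbb EV^2\le6\bar\gamma.$$
By the Cauchy–Schwarz inequality, the mean-square error is at least $\bar\gamma/6$.

It remains to bound $\bar\gamma$. The largest probability is at least $1/6$, so
$$\gamma_j\ge\frac16-\frac12\sum|\nu_j(e)-\nu_j(e')|,$$
where the sum runs over the six adjacent pairs of outcomes.

Given $(\alpha_{<j},\beta_{\ge j})$, the symbol $\alpha_j$ is uniform on two values. By Pinsker's and Jensen's inequalities, the three pairs sharing $\beta_j$ contribute at most $\sqrt{2I_j}$ to the expected sum, where
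$$I_j=\ln2-H(\alpha_j\mid\mathcal W_j,\beta_j)\le\ln2-H(\alpha_j\mid\Pi,\alpha_{<j},\beta).$$
The chain rule gives $\sum_jI_j\le I(\alpha;\Pi\mid\beta)\le n/288$. Thus $\sum_j\sqrt{2I_j}\le n/12$.

The other three pairs satisfy the same bound, using the chain rule in reverse order. Hence $\bar\gamma\ge n/6-n/12=n/12$. ∎

For a probability vector $p$ with entries in $[1/(4N),4/N]$, consider
$$C(t)=\begin{cases}\mathbf 1p^\top,&D\text{ divides }t+1,\\ I,&\text{otherwise.}\end{cases} \tag{9}$$
These matrices are row stochastic and have dynamic diameter $D$. For $D=1$, they describe a fixed complete graph that reaches consensus in one step.

*Theorem 4:* There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $0<\varepsilon<1/4$, and $\nu=\min\{N,\varepsilon^{-2}\}$.

Consider any algorithm under Assumption 1 that broadcasts $d$ real numbers per agent and step. Its operations may be arbitrary measurable functions, and the agents may have labels, shared randomness, and knowledge of $N$ and $D$. Suppose that after $T$ steps, agent 1 estimates $\bar x$ with mean-square error at most $\varepsilon^2$ for all $x\in\{0,1\}^N$ and all sequences (9). Then
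$$T\ge cD\Big(1+\frac{\nu}{d\ln\nu}\Big). \tag{10}$$

*Proof:* There are $k=\lfloor T/D\rfloor$ steps with communication. If $k=0$, agent 1 cannot distinguish the other inputs being all zero from their being all one. Its root-mean-square error is then at least $1/4$ in one case. Thus $k\ge1$, which proves (10) for $\nu<1200$.

Otherwise, set $n=\lfloor\nu/1200\rfloor$. From agents $2,\ldots,N$, form $n$ disjoint groups of size
$$\mu=\lfloor(N-1)/n\rfloor\ge N/(4n).$$
All remaining agents, including agent 1, have input zero and unnormalized weight one.

Draw $(\alpha,\beta)$ as above. Define $v^\alpha\in\mathbb R^{\{1,\ldots,n\}\times\{0,1\}}$ by placing an independent uniform $[1,2)$ entry at $(j,\alpha_j)$ whenever $\alpha_j\ne*$, and zeros elsewhere. Define $v^\beta$ in the same way. Every agent of group $j$ gets input $X_j$ and unnormalized weight
$$v^\alpha(j,X_j)+v^\beta(j,X_j)\in[1,4).$$
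Normalizing gives an admissible $p$.

Fix the algorithm's randomness. Two parties holding $v^\alpha$ and $v^\beta$ can simulate it as follows. They first announce their coordinate sums, which determine the normalization.

For each coordinate of each communication step, let $a(j,b)$ be the sum of the numbers that group $j$ would send if its input were $b$. The vector $a$ is determined by the previously received common values. The parties announce $a^\top v^\alpha$ and $a^\top v^\beta$. Together with the known messages of the remaining agents, these determine the next received value.

Each party makes $dk+1\le2dk$ announcements. Given $\beta$, the vector $v^\beta$ is independent of $\alpha$. Given $(\beta,v^\beta)$, the transcript is determined by adaptive linear measurements of $v^\alpha$, whose support encodes $\alpha$. Lemma 4 therefore gives
$$I(\alpha;\Pi\mid\beta)\le I(\alpha;\Pi\mid\beta,v^\beta)\le4dk\ln(4n),$$
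and the same holds with the parties exchanged.

The estimate of agent 1 is a function of $\Pi$, while $\bar x=(\mu/N)\sum_jX_j$. If $4dk\ln(4n)\le n/288$, Lemma 5 bounds its mean-square error below by
$$\frac{\mu^2}{N^2}\cdot\frac n{72}\ge\frac1{1152n}>\frac1\nu\ge\varepsilon^2.$$
This holds for every value of the algorithm's randomness, contradicting the hypothesis. Hence $dk>n/(1152\ln(4n))$, and (10) follows. ∎

*Remark 4:* For scalar inputs and $d\ge3$, the bound (10) is tight up to the factor $\ln\nu$. Running $\lfloor d/3\rfloor$ independent epochs of Algorithm 1 in parallel takes $O(D(1+\varepsilon^{-2}/d))$ steps. With labels, $\lfloor d/2\rfloor$ agents per epoch can instead send $(x^j,1)$ on reserved coordinates. Ratios then recover all inputs in $O(D(1+N/d))$ steps.

*Remark 5:* The bound applies to critics. Take one state, let agent 1 choose $a^1\in\{0,1\}$ uniformly, and set $r^j=x^ja^1$ and $\phi=a^1$. Then $w_\theta=\bar x$, and the trajectory is shared randomness independent of $x$.

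Also, taking $D=1$ and $\varepsilon=N^{-1/2}$ shows that geometric averaging with constants independent of $N$ requires $d=\Omega(N/\ln^2N)$.

## VI. Case Study

### A. Two Agents With Unequal Weights

Let $q=1$, and suppose that a receiver's weights over an epoch are $a\ne b$. Since $y=\xi_2/(\xi_1+\xi_2)$ is uniform on $[0,1]$, the expected influence of agent 1 is
$$\int_0^1\frac{ay^2}{(ay+b(1-y))^2}\,dy=\frac{a^2-b^2-2ab\ln(a/b)}{(a-b)^3}.$$
This expression is symmetric in $a$ and $b$, as Lemma 1 requires. For weights $0.9$ and $0.1$, both agents have expected influence about $0.790$.

### B. A Directed Graph With Exponentially Slow Mixing

Take $N=2n\ge16$ agents $u_1,\ldots,u_n,v_1,\ldots,v_n$ with self-loops. Add the edges $u_k\to u_{k+1}$ for $k<n$, $u_k\to u_1$ for $k\ge2$, and $u_n\to v_1$. Add the same edges with $u$ and $v$ exchanged. Use the equal-splitting weights of [1, (9)], with input one on the $u$ side and zero on the $v$ side.

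A random walk from $u_k$, $k\ge2$, crosses to the other side before visiting $u_1$ with probability $2^{-(n-k+1)}$. After $t$ steps, the push-sum numerators on the $v$ side therefore total at most $1+nt2^{1-n}$. By symmetry, the denominators there total $n$.

For every $t\le2^{n-4}$, some push-sum estimate is thus at most $1/4$, although the average is $1/2$. On the same matrices, Algorithm 1 reaches any fixed mean-square accuracy in $O(N)$ steps, since $D\le N$.

## VII. Conclusion

Distributed AC learning over directed graphs does not require stochastic weights, known weights, out-degrees, or labels. Two randomized scalars remove the bias of the network, and the resulting averaging rate is nearly optimal in large networks.

The algorithm assumes a common clock, noiseless sums, and weights that do not react to its random variables. Large exponents require a wide numerical range. For $K$-dimensional critics, the upper and lower bounds differ by a factor $O(K\ln\nu)$. Closing this gap and treating noisy links remain open.

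## Appendix A: Averages Along a Markov Chain

*Lemma 6:* Under Assumption 2, let $z_t=(s_t,a_t)$ follow a fixed policy from any initial law. If $\|F\|\le c$, then
$$\mathbb E\Big\|\frac1n\sum_{t<n}F(z_t,z_{t+1})-\mathbb E_\theta F\Big\|^2\le\frac{4c^2(1+\tau)}n.$$

*Proof:* The centered terms $X_t$ have norm at most $2c$, and
$$\sum_{s\ge1}\big\|\mathbb E[X_{t+s}\mid z_0,\ldots,z_{t+1}]\big\|\le c\tau.$$
Expanding the square gives the bound. ∎

## Appendix B: Inexact Projected Ascent

The following estimate is standard; see [18].

*Lemma 7:* Under Assumption 2, if $\theta_{l+1}=\Gamma(\theta_l+(\nabla J(\theta_l)+\tilde e_l)/L)$, then
$$\sum_{l<k}\|\mathcal P(\theta_l)\|^2\le8L+10\sum_{l<k}\|\tilde e_l\|^2.$$

*Proof:* Put $Q_l=L(\theta_{l+1}-\theta_l)$. The projection inequality gives $(\nabla J(\theta_l)+\tilde e_l)^\top Q_l\ge\|Q_l\|^2$. By smoothness,
$$L\big(J(\theta_{l+1})-J(\theta_l)\big)\ge\tfrac12\|Q_l\|^2-\|\tilde e_l\|\|Q_l\|\ge\tfrac14\|Q_l\|^2-\|\tilde e_l\|^2.$$
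Sum over $l$, and use $0\le J\le1$ and $\|\mathcal P(\theta_l)-Q_l\|\le\|\tilde e_l\|$. ∎

## References

[1] P. Dai, W. Yu, H. Wang, and S. Baldi, "Distributed actor–critic algorithms for multiagent reinforcement learning over directed graphs," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023, doi: 10.1109/TNNLS.2021.3139138.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *Proc. ICML*, 2018.

[3] Y. Lin *et al.*, "A communication-efficient multi-agent actor-critic algorithm for distributed reinforcement learning," in *Proc. IEEE CDC*, 2019.

[4] V. S. Mai and E. H. Abed, "Distributed optimization over directed graphs with row stochasticity and constraint regularity," *Automatica*, 2019.

[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

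[6] Y. Lin, V. Gupta, and J. Liu, "Finite-time error bounds for distributed linear stochastic approximation," *Automatica*, 2024.

[7] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.

[9] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, 1997.

[10] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, 2008.

[11] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," in *Proc. IEEE CDC*, 2018.

[12] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

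[13] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," in *Proc. DISC*, 2011.

[14] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *J. ACM*, 2014.

[15] P. Sawettamalya and H. Yu, "Gap-majority lemmas in communication complexity," arXiv:2607.07396.

[16] S. J. Bradtke and A. G. Barto, "Linear least-squares algorithms for temporal difference learning," *Mach. Learn.*, 1996.

[17] Z. Chen, Y. Zhou, R.-R. Chen, and S. Zou, "Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis," in *Proc. ICML*, 2022.

[18] S. Ghadimi, G. Lan, and H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," *Math. Program.*, 2016.
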